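# Utilizing Matcher Independence in Convex Models, Neural Networks and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scores of independent biometric matchers can be recombined within each class to form new training vectors. We investigate what a generic classifier gains from being trained on them. Take any convex family of uniformly bounded functions and a smooth, decreasing, strongly convex loss. We show that, for a fixed number $M$ of independent matchers and $0<\beta<1$, recombined training has worst-case excess risk $O(n^{-\beta})$ exactly when this rate is attainable within the family with only one score varying. For ReLU networks of any depth and width with bounded inputs, outputs and path weights we obtain the rate $Mn^{-4/5}$, which is optimal for the logistic loss. For the Gaussian least squares SVM, with light-tailed scores and a $p$-smooth posterior, recombination gives added error $n^{-p/(2p+1)}$ up to logarithms. Ordinary training with label-independent tuning cannot beat $n^{-p/(2p+M)}$ on the same problems.

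## 1 Introduction

A multimodal verification system receives $M$ matching scores and has to label the attempt as genuine or impostor. If the modalities are unrelated, the scores are independent within each class. Tulyakov and Govindaraju [1] asked what this knowledge is worth. For two matchers with $p$ times differentiable densities, they showed that multiplying one-dimensional kernel estimates lowers the mean integrated squared error from $n^{-2p/(2p+2)}$ to $n^{-2p/(2p+1)}$, where $n$ is the training size. They closed with the expectation that neural networks and SVMs could be improved in a similar way.

Such classifiers estimate no densities, so there is nothing in them to factorize. We can, however, change their training set. The fingerprint score of one genuine attempt and the face score of another form a correctly distributed genuine vector. In this way $m$ vectors of one class produce $m^M$ strongly dependent vectors. How much does a classifier learn from them?

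In this paper we show that, under the following conditions, it learns as fast as if there were only one matcher.

- **Convex models (Theorem 1).** For every convex family of uniformly bounded functions and a loss such as the logistic one, the worst-case polynomial rate of recombined training is the optimal rate for the one-dimensional sections of the family. Nothing but independence is assumed about the scores, and nothing is assumed about the capacity of the family.
- **Neural networks (Theorem 2).** For ReLU networks with bounded inputs, outputs and path weights, the excess risk is linear in $M$ and does not depend on depth or width. A lower bound for the logistic loss matches it.
- **Support vector machines (Theorem 3).** Under smoothness and tail conditions, the gain of [1] appears in the classification error of the least squares SVM, and ordinary training with label-independent tuning provably misses it. We also obtain a one-dimensional rate for the hinge loss under a margin condition.

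The results concern minimizers and near-minimizers of the training criterion. We do not analyze the optimization of networks.

## 2 Previous Work

Recombined vectors are known in biometrics as chimeric users, and Poh and Bengio [2] tested them experimentally for training fusion classifiers. In Monte Carlo integration they give product-form estimators [3].

In learning theory, Cai and Daskalakis [4] replaced one marginal at a time to bound deviations of the product of empirical marginals through one-dimensional sections. Guo et al. [5] treated finite domains and monotone problems. Coregliano and Malliaris [6] and Holzman, Moran and Shlimovich [7] characterized learning and uniform estimation in product spaces by VC dimensions of sections. Lin [8] showed that the ordinary empirical measure can fail to benefit from independence. The upper bounds in these works give rates no faster than $n^{-1/2}$, whereas the gain found in [1] takes place among faster rates. Fast rates for $U$-statistics [9] use the capacity of the whole family, not that of its sections.

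Independence makes the true log-odds additive, and a smooth additive function can be learned at a one-dimensional rate by additive models [10] or suitably sparse networks [11]. In Theorems 1 and 2 the true log-odds is arbitrary, and the best member of the family need not be additive.

We borrow the replacement argument from [4] and offset Rademacher averages from [12]. The device of running a learner on a resample of a sample comes from [13]. The Gaussian approximations in Section 5 follow [14, 15], and the use of rotation invariance in a lower bound follows [16].

Let $X=(X_1,\dots,X_M)$ be the score vector and $Y\in\{-1,1\}$ the class. Let $P$ be their joint law, $\pi_y$ the class priors, and $P_y$ the law of $X$ in class $y$. We write $Pw$ for $\int w\,dP$.

**Definition 1.** *The matchers are independent if $P_y=P_{y,1}\otimes\dots\otimes P_{y,M}$ for both $y$. Given $n$ i.i.d. training pairs, of which $n_y$ belong to class $y$, let $\hat P_{y,j}$ be the empirical law of the $j$-th score in class $y$. The recombined distribution $\hat P$ has priors $\hat\pi_y=n_y/n$ and class laws*
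$$\hat P_y=\hat P_{y,1}\otimes\dots\otimes\hat P_{y,M}.$$

For independent matchers $E\hat P=P$. To sample from $\hat P$, one draws a class and then draws each score separately from the training scores of that class.

Throughout, $c$ and $C$ are positive constants which may change from line to line. All suprema are assumed measurable.

## 3 Combining Independent Classifiers with Convex Models

Let $F$ be a convex family of functions from a product of $M$ measurable spaces to $[-B,B]$. Let the loss $\ell$ be twice continuously differentiable on $[-B,B]$, with $\ell'<0$ and $\ell''>0$. Examples are the logistic loss $\log(1+e^{-z})$ and, for $B<1$, the squared loss $(1-z)^2$. Put
$$R(f)=P\,\ell(yf(x)),\qquad \hat R(f)=\hat P\,\ell(yf(x)),\qquad \mathcal E(f)=R(f)-\inf_F R .$$
*Recombined training* returns any $\hat f\in F$ with $\hat R(\hat f)\le\inf_F\hat R+\delta$.

A *line* is a subset of the score space on which all scores but one are fixed. The difficulty of learning with one matcher is measured by
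$$\rho(k)=\sup_{\text{lines}}\ \inf_{\tilde f}\ \sup_{P}\ E\,\mathcal E(\tilde f).$$
Here $P$ ranges over all laws with $X$ on the given line, and $\tilde f$ over all algorithms that return a member of $F$ from $k$ samples. The sequence $\rho(k)$, $k\ge0$, is bounded and nonincreasing.

Every law on a line has independent matchers. Hence no algorithm with values in $F$ has worst-case excess risk below $\rho(n)$ on independent matchers. We will prove a converse.

### 3.1 Deviations on a Single Line

Let $\mathcal H$ be a family of functions bounded by $b_0\ge1$, such that $th\in\mathcal H$ whenever $h\in\mathcal H$ and $0\le t\le1$. Let $s_1,\dots,s_m$ be i.i.d. with law $\mu$ and empirical law $\mu_m$, and let $\sigma_i$ be independent random signs. Define
$$\hat\Psi(\tau)=E\sup_h\sum_i\big(\sigma_ih(s_i)-\tau h(s_i)^2\big),\qquad \Psi(\tau)=E\sup_h\Big(\sum_i\sigma_ih(s_i)-\tau m\,\mu h^2\Big).$$
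Both are nonincreasing. Replacing $h$ by $th$ shows that $\tau\hat\Psi(\tau)$ and $\tau\Psi(\tau)$ are nondecreasing. Suppose that $\hat\Psi(1)\le T$.

Let $\varphi(s,u)$ be $\Lambda$-Lipschitz in $u$, with $\Lambda\ge1$ and $\varphi(s,0)=0$. Write $\varphi(h)$ for $s\mapsto\varphi(s,h(s))$. The contraction inequality [17, Lemma 5] states that, for any penalty $J$ not depending on the signs,
$$E_\sigma\sup_h\Big(\sum_i\sigma_i\varphi(h)(s_i)-J(h)\Big)\le E_\sigma\sup_h\Big(\Lambda\sum_i\sigma_ih(s_i)-J(h)\Big).$$
Together with symmetrization it gives, for either sign,
$$E\sup_h\big(\pm m(\mu_m-\mu)\varphi(h)-\tau m\,\mu h^2\big)\le2\Lambda\,\Psi\big(\tau/(2\Lambda)\big).\tag{1}$$

Taking $\varphi=u^2$ and $\tau=1$, we get $E\sup_h\big(\sum_ih(s_i)^2-2m\mu h^2\big)\le4b_0\Psi(1/(4b_0))$. Therefore
$$\Psi(2\tau)\le\hat\Psi(\tau)+4b_0\tau\,\Psi\big(1/(4b_0)\big).$$
At $\tau=1/(8b_0)$ this yields $\Psi(1/(4b_0))\le16b_0T$. So $\Psi(\tau)\le CT/\tau$ for $\tau\le1$. Both suprema in (1) are nonnegative, and adding them gives
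$$E\sup_h\big(|(\mu_m-\mu)\varphi(h)|-\tau\,\mu h^2\big)\le\frac{CT}{\tau m},\qquad0<\tau\le1,\tag{2}$$
where $C$ depends only on $b_0$ and $\Lambda$.

The case $\varphi=u^2$, $\tau=1/2$ shows that $\mu h^2\le2\mu_mh^2+Z$ for all $h$, with $Z\ge0$ and $EZ\le CT/m$. Hence (2) also holds with $\min(\mu h^2,\mu_mh^2)$ in place of $\mu h^2$.

We will also use a standard entropy bound. If $N(t)$ bounds the covering numbers of $\mathcal H$ in $L_2(\mu_m)$ for every sample, then for every $\varepsilon>0$
$$\hat\Psi(1)\le m\varepsilon^2+\log N(\varepsilon)+C\sqrt m\int_0^\varepsilon\sqrt{\log N(t)}\,dt.\tag{3}$$
Indeed, if $h'$ is the point of an $\varepsilon$-net nearest to $h$, then $\mu_mh^2\ge\mu_mh'^2/2-\varepsilon^2$. The net contributes at most $\log N(\varepsilon)$, because $E_\sigma\exp\sum_i(\sigma_ih'(s_i)-h'(s_i)^2/2)\le1$. Dudley's integral bounds the contribution of $h-h'$.

### 3.2 From Lines to the Score Space

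Consider a family of pairs $(g,v)$ of functions of $(x,y)$ with $g^2\le v\le b$, where $b\ge1$. Suppose that for each class, each line, each law $\mu$ on that line, $1\le m\le n$ and $0<\tau\le1$,
$$E\sup_{(g,v)}\ \max_{w\in\{g,v\}}\big(|(\mu_m-\mu)w|-\tau\mu v\big)_+\le\frac{T}{\tau m}.\tag{4}$$

Condition on the training labels, and fix a class $y$ with $m=n_y\ge1$. Let
$$Q_j=\hat P_{y,1}\otimes\dots\otimes\hat P_{y,j}\otimes P_{y,j+1}\otimes\dots\otimes P_{y,M}.$$
The difference $(Q_j-Q_{j-1})w$ is an average of $(\hat P_{y,j}-P_{y,j})w$ over lines in direction $j$. The averaging measure is independent of the training scores of matcher $j$. So (4) gives variables $Z_j\ge0$ with $EZ_j\le T/(\tau m)$ such that, for all pairs,
$$|(Q_j-Q_{j-1})w|\le\tau Q_{j-1}v+Z_j,\qquad w\in\{g,v\}.$$

Put $Z=\sum_jZ_j$ and $\tau=\lambda/(eM)$, where $0<\lambda\le1$. The case $w=v$ gives $Q_jv\le e(P_yv+Z)$ for every $j$. Summing the case $w=g$ over $j$ then gives $|(\hat P_y-P_y)g|\le\lambda P_yv+2Z$. Thus, conditionally on the labels,
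$$E\sup_{(g,v)}\big(|(\hat P_y-P_y)g|-\lambda P_yv\big)_+\le\frac{A}{\lambda n_y},\tag{5}$$
with $A=2eM^2T$.

It remains to account for the priors; classes with $\pi_y=0$ can be ignored. With $d_y=\hat\pi_y-\pi_y$ we have
$$(\hat P-P)g=\sum_y\hat\pi_y(\hat P_y-P_y)g+\sum_yd_yP_yg,$$
$$|d_yP_yg|\le\lambda\pi_yP_yv+\frac{d_y^2}{4\lambda\pi_y},\qquad \hat\pi_y\le2\pi_y+\frac{d_y^2}{4\pi_y},\qquad E\sum_y\frac{d_y^2}{\pi_y}\le\frac1n .$$
The multiples of $Pv$ add up to $3\lambda Pv$. After rescaling $\lambda$, any bound of the form (5) therefore implies
$$E\sup_{(g,v)}\big(|(\hat P-P)g|-\lambda Pv\big)_+\le\frac{C(A+1)}{\lambda n},\qquad0<\lambda\le1,\tag{6}$$
where $C$ depends only on $b$.

### 3.3 Asymptotic Properties of Recombined Training

We now deduce (4) from the mere existence of good algorithms on lines. Fix $f_0\in F$, let $\Lambda=\max(1,\sup|\ell'|)$, and set
$$h_f=f-f_0,\qquad g_f=\ell(yf)-\ell(yf_0),\qquad v_f=\Lambda^2h_f^2 .$$

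Fix a line and a law $\mu$ on it. Give each point $s_i$ an artificial label $y_i$, equal to $1$ with probability $q(f_0(s_i))$, where
$$q(u)=\frac{\ell'(-u)}{\ell'(u)+\ell'(-u)}.$$
Then $\xi_i=-y_i\ell'(y_if_0(s_i))$ has conditional mean zero. Write $z_i=(s_i,y_i)$. By convexity of $\ell$ we have $Eg_f(z_i)\ge0$ for every $f$. Define
$$U(m)=E\sup_{f\in F}\Big(-\sum_{i\le m}g_f(z_i)\Big).$$

Run an algorithm that nearly attains $\rho(k)$ on $k$ draws with replacement from $z_1,\dots,z_m$. Its guarantee applies to the uniform law on these $m$ points. So, up to an arbitrarily small error, its output $\tilde f$ satisfies
$$E\sum_{i\le m}g_{\tilde f}(z_i)+U(m)\le m\rho(k).$$
Condition on the drawn indices. The points not drawn are independent of $\tilde f$, so they contribute a nonnegative amount to the expected sum. The drawn points contribute at least $-\max_{i\le k}U(i)$, since $\tilde f\in F$. Hence
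$$U(m)\le m\rho(k)+\max_{i\le k}U(i).$$

Take $k=\lfloor m/2\rfloor$. We have $U(0)=0$, $U(1)\le\rho(0)$, and $\lfloor m/2\rfloor-\lfloor m/4\rfloor\ge m/6$ for $m\ge2$. Since $\rho$ is nonincreasing, induction gives
$$U(m)\le6\sum_{k=0}^{\lfloor m/2\rfloor}\rho(k).\tag{7}$$

By Taylor's formula, $-g_f(z_i)\ge\xi_ih_f(s_i)-Ch_f(s_i)^2$. Given $s_i$, the variable $\xi_i$ has mean zero and two values, one at least $c=\min|\ell'|$ and the other at most $-c$. It therefore dominates $c\sigma_i$ in convex order. A supremum of affine functions of $\xi_i$ is convex, so we may replace the $\xi_i$ one at a time and obtain
$$E\sup_f\sum_i\big(c\sigma_ih_f(s_i)-Ch_f(s_i)^2\big)\le U(m).$$

Because $F$ is convex, the restrictions of the $h_f$ to the line form a family of the kind considered in Section 3.1. For this family $\hat\Psi(1)\le CU(m)$. By (2) and (7), condition (4) holds with $T=C\sum_{k=0}^n\rho(k)$.

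Finally, strong convexity and $(f+f_0)/2\in F$ imply $Pv_f\le C(\mathcal E(f)+\mathcal E(f_0))$. Also $Pg_{\hat f}=\mathcal E(\hat f)-\mathcal E(f_0)$ and $\hat Pg_{\hat f}\le\delta$. Apply (6) with a constant $\lambda\le1/(2C)$ and let $\mathcal E(f_0)\to0$. This gives
$$E\,\mathcal E(\hat f)\le\frac{C(A+1)}n+2\delta.\tag{8}$$

For rates faster than $n^{-1/2}$, algorithms that leave $F$ have no advantage. To see this, suppose that algorithms returning arbitrary functions with values in $[-B,B]$ attain $O(k^{-\beta})$ uniformly over lines, where $1/2<\beta<1$.

Fix a line and a law $\mu$ on it. When labels are generated from $q(f)$, any function $\tilde f$ has excess risk at least $c\,\mu(\tilde f-f)^2$. The laws generated by $f$ and $f'$ have Kullback–Leibler divergence at most $C\mu(f-f')^2$. Apply Fano's inequality [18] with $k=\lceil C\varepsilon^{-2/\beta}\rceil$ samples. It shows that an $\varepsilon/2$-separated subset of $F$ within an $\varepsilon$-ball of $L_2(\mu)$ has log-cardinality at most $C\varepsilon^{2-2/\beta}$, for $\varepsilon\le2B$.

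Summing over dyadic radii gives $\log N(\varepsilon)\le C\varepsilon^{2-2/\beta}$ for every $\mu$, including empirical ones. Now (3) with $\varepsilon=m^{-\beta/2}$ gives $\hat\Psi(1)\le Cm^{1-\beta}$, so (8) holds with $A=CM^2n^{1-\beta}$.

We have arrived at the main result.

**Theorem 1.** *Let $F$ be a convex family of functions with values in $[-B,B]$. Let $\ell$ be twice continuously differentiable on this interval, with $\ell'<0<\ell''$. For arbitrary independent matchers, recombined training satisfies*
$$E\,\mathcal E(\hat f)\le\frac{CM^2}{n}\Big(1+\sum_{k=1}^n\rho(k)\Big)+2\delta,$$
*where $C$ depends only on $\ell$ and $B$. Consequently, for fixed $F$ and $0<\beta<1$, the following are equivalent:*

1. *$\rho(n)=O(n^{-\beta})$.*
2. *Some algorithm with values in $F$ has expected excess risk $O(n^{-\beta})$ uniformly over independent matchers.*
3. *Recombined training with $\delta=1/n$ has expected excess risk $O(n^{-\beta})$ uniformly over independent matchers.*

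*If $\beta>1/2$, the algorithm in statement 2 may return arbitrary functions with values in $[-B,B]$.*

As an example, let $F$ consist of all functions on $[0,1]^M$ that are bounded by $B$ and nondecreasing in each score. On a line this is isotonic regression, with $\rho(n)=O(n^{-2/3})$. So recombined training has excess risk $O(M^2n^{-2/3})$. Without independence there is no uniform rate at all for $M\ge2$, because $F$ is unconstrained on the hyperplane $\sum_jx_j=1$.

## 4 Combining Independent Classifiers with Neural Networks

Let the scores lie in $[0,1]$. A network is any finite acyclic graph in which each hidden unit applies $u\mapsto u_+$ to an affine function of its parents, and the output unit is affine. The *path weight* of input $j$ is the sum, over all paths from $x_j$ to the output, of the product of the absolute edge weights (compare [19]). Biases are not counted.

Fix $V\ge1$ and $B\ge1$. Let $F$ consist of all networks that are bounded by $B$ on $[0,1]^M$ and have path weight at most $V$ at each input. Depth and width are unrestricted. Placing two networks side by side shows that $F$ is convex. Clipping to $[-B,B]$ is the map $u\mapsto B-(2B-(u+B)_+)_+$, so it does not change path weights.

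### 4.1 Upper Bound

For a continuous piecewise linear function $u$ on $\mathbb R$, list its successive slopes and add a zero at each end. Let $\|u\|$ be the total variation of this list. This is a seminorm, and
$$\|u_+\|\le\|u\|.\tag{9}$$
Indeed, passing to $u_+$ replaces the slopes on each maximal interval where $u\le0$ by a zero. For an unbounded interval this zero merges with an end zero. A bounded interval lies between a negative and a positive slope, so the zero adds no variation. The new list thus has the variation of a sublist of the old one.

By (9) and induction over the units, every section of $f\in F$ along a line has seminorm at most $2V$. A twice continuously differentiable function on a bounded interval is an affine function plus an integral of the functions $(z-t)_+$. Apply this to $\ell$ and to $z^2$. It follows that all sections of $g_f$ and $v_f$ lie in
$$G=\{u:[0,1]\to\mathbb R\ :\ |u|\le C_1,\ \ \sup|u'|+\mathrm{TV}(u')\le C_1V\},$$
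where $C_1$ depends only on $\ell$ and $B$. For $C_1$ large enough, $G$ also contains the averages of these sections after centering.

Each member of $G$ is a difference of two convex $CV$-Lipschitz functions. Bronshtein's entropy bound for such functions [20] gives $\log N(t)\le C\sqrt{V/t}$ in the uniform norm. By (3) with $\varepsilon=V^{1/5}m^{-2/5}$, the family $G$ has $\hat\Psi(1)\le T:=CV^{2/5}n^{1/5}$ for all $m\le n$.

To save a factor $M$, we now move all marginals at once. Condition on the labels, fix a class with $m=n_y\ge1$, and put
$$Z_\tau=\sum_j\sup_{u\in G}\big(|(\hat P_{y,j}-P_{y,j})u|-\tau\min(P_{y,j}u^2,\hat P_{y,j}u^2)\big).$$
By Section 3.1, $EZ_\tau\le CMT/(\tau m)$. For $0\le t\le1$ and $w\in\{g_f,v_f\}$, define
$$Q^t=\bigotimes_j\big((1-t)P_{y,j}+t\hat P_{y,j}\big),\qquad w_{j,t}=E_{Q^t}[w\mid x_j]-Q^tw\in G .$$
The functions $w_{j,t}$ are projections of $w$ on mutually orthogonal subspaces of $L_2(Q^t)$. Therefore
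$$\Big|\frac d{dt}Q^tw\Big|=\Big|\sum_j(\hat P_{y,j}-P_{y,j})w_{j,t}\Big|\le\tau\sum_jQ^tw_{j,t}^2+Z_\tau\le\tau Q^tw^2+Z_\tau .$$

Let $b=4B^2\Lambda^2$, so that $v_f^2\le bv_f$. With $w=v_f$ and $\tau=1/b$, Gronwall's inequality gives $Q^tv_f\le e(P_yv_f+Z_{1/b})$. With $w=g_f$ and $\tau=\lambda/e$, integration over $t$ then gives
$$|(\hat P_y-P_y)g_f|\le\lambda P_yv_f+Z_{1/b}+Z_{\lambda/e}.$$
This is (5) with $A=CMT$, and (8) applies.

### 4.2 Lower Bound

Take the logistic loss and assume $MV^{2/5}n^{-4/5}\le1$. Let $\psi$ interpolate linearly the points $(0,0)$, $(1/4,1)$, $(3/4,-1)$, $(1,0)$ and vanish outside $[0,1]$. For a small constant $c_1$ and independent random signs $\theta_{jl}$, put
$$K=\lceil(V^2n)^{1/5}\rceil,\qquad a=c_1V/K^2,\qquad u_j(t)=a\sum_{l=0}^{K-1}\theta_{jl}\,\psi(Kt-l).$$
Then $Ma^2\le c_1^2$.

Use equal priors, and give score $j$ the density $1+y\tanh(u_j/2)$ in class $y$. The log-odds is $f_\theta=\sum_ju_j(x_j)$. It is a network with path weights $24aK^2\le V$.

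The posterior law of the signs is a product over $j$. So the predictor with the least average risk is $\bar f=\sum_j\bar u_j(x_j)$, where $\tanh(\bar u_j/2)$ is the posterior mean of $\tanh(u_j/2)$. Its average risk exceeds that of $f_\theta$ by an expected Bernoulli divergence, which is at least
$$c\,E\big[\min\big((f_\theta-\bar f)^2,1\big)\,\mathbf 1\{|f_\theta|\le1\}\big].\tag{10}$$

Condition on all labels, including the test label. The pairs $(u_j(X_j),\bar u_j(X_j))$ are then independent over $j$, with entries bounded by $a$. Their means are $O(a^2)$, because $u_j$ and $\bar u_j$ integrate to zero and the density of $X_j$ is $1+O(a)$.

Changing one sign changes the law of the training scores by divergence at most $Cna^2/K\le Cc_1^2$. Assouad's lemma [18] therefore gives $E(u_j-\bar u_j)^2(X_j)\ge ca^2$. For small $c_1$ it follows that
$$E(f_\theta-\bar f)^2\ge cMa^2,\qquad E(f_\theta-\bar f)^4+Ef_\theta^4\le C(Ma^2)^2,$$
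with $c$ and $C$ independent of $c_1$.

By the Paley–Zygmund inequality and $\Pr(|f_\theta|>1)\le Cc_1^4$, the quantity (10) is at least $cMa^2$. Clipping $f_\theta$ to $[-1,1]$ puts it in $F$ and raises its average risk by at most $Ef_\theta^4\le Cc_1^2Ma^2$. Choosing $c_1$ small completes the proof of the following theorem.

**Theorem 2.** *Let $F$ be the above family of networks on $[0,1]^M$, with $V,B\ge1$, and let $\ell$ be as in Theorem 1. For arbitrary independent matchers, recombined training satisfies*
$$E\,\mathcal E(\hat f)\le CMV^{2/5}n^{-4/5}+2\delta,$$
*where $C$ depends only on $\ell$ and $B$. For the logistic loss and $MV^{2/5}n^{-4/5}\le1$, every algorithm has expected excess risk at least $cMV^{2/5}n^{-4/5}$ for some independent matchers.*

For comparison, in regression without independence the minimax rate for norm-bounded networks with a single hidden layer is already $n^{-(M+3)/(2M+3)}$, up to logarithms [21].

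## 5 Combining Independent Classifiers with Support Vector Machines

We now turn to the performance measure of [1], the error added to the Bayes error. With $\eta(x)=E[Y\mid X=x]$ and $\operatorname{sign}0=1$, the added error of $f$ is
$$\Delta(f)=E\big[|\eta(X)|\,\mathbf 1\{\operatorname{sign}f(X)\ne\operatorname{sign}\eta(X)\}\big].$$

We use two classes of problems. In both, the matchers are independent, $\Pr(|X_j|>t)\le2e^{-t}$ for all $j$ and $t>0$, and $\eta$ has a version on $\mathbb R^M$ with values in $[-1,1]$ satisfying the following.

- In $\mathcal D(p,L)$, where $p>0$, the finite differences of $\eta$ of order $r=\lfloor p\rfloor+1$ and step $u$ are bounded by $L|u|^p$. This follows from Hölder smoothness of order $p$.
- In $\mathcal D'(p,\alpha,L)$, where $0<p\le1$ and $\alpha\ge0$, we have $|\eta(x)-\eta(x')|\le L|x-x'|^p$ and $\Pr(|\eta(X)|\le t)\le Lt^\alpha$ for all $t>0$.

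In this section $n$ is large, and constants may depend on $M,p,\alpha,L$.

### 5.1 Recombined Training

Let $\|\cdot\|_\gamma$ be the norm of the Hilbert space with kernel $\exp(-|x-x'|^2/(2\gamma^2))$. The recombined SVM $\hat f$ minimizes
$$\hat R(f)+\kappa\|f\|_\gamma^2,\qquad\kappa=n^{-M-2},$$
with the squared loss $(1-z)^2$ or the hinge loss $(1-z)_+$. We take $1/n\le\gamma\le1$. The risk is minimized by $f^*=\eta$ for the first loss and by $f^*=\operatorname{sign}\eta$ for the second.

Let $[f]$ denote $f$ clipped to $[-1,1]$. Clipping increases neither loss. Put $\Omega=[-2\log n,2\log n]^M$, so that $P(\Omega^c)\le C/n$, and define
$$g_f=\big(\ell(y[f])-\ell(yf^*)\big)\mathbf 1_\Omega,\qquad v_f=g_f^2 .$$
Comparison with $f=0$ shows that $\|\hat f\|_\gamma\le\kappa^{-1/2}$, so we only need $f$ in this ball.

By the reproducing property, the $k$-th derivative of $f$ along a line is at most $\|f\|_\gamma\gamma^{-k}\sqrt{2^kk!}$. Divide the part of the line inside $\Omega$ into intervals of length at most $\gamma/2$. On each interval use a Taylor polynomial of degree $C\log n$, and round its coefficients. This covers the sections to uniform accuracy $1/n$ by $\exp(C\gamma^{-1}\log^3n)$ functions.

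For $w\in\{g_f,v_f\}$ we have $|w|\le C$ and $w^2\le Cv_f$. Bernstein's inequality and a union bound over the cover give (4) with $T=C\gamma^{-1}\log^3n$.

Write $\mathcal E^*=R([\hat f])-R(f^*)$. Combine (6), the minimizing property of $\hat f$, and $E\hat P=P$. For any fixed $f_0$ and $0<\lambda\le1$ we obtain
$$E\mathcal E^*\le R(f_0)-R(f^*)+\kappa\|f_0\|_\gamma^2+\lambda\,EPg_{\hat f}^2+\frac{C\log^3n}{\lambda\gamma n}.\tag{11}$$

To choose $f_0$, let $\zeta$ be a standard normal vector and put $f_l(x)=E(f^*\mathbf 1_{2\Omega})(x+l\gamma\zeta)$ for $l\ge1$. The Fourier formula for the norm gives
$$\|f_l\|_\gamma^2\le(2\pi\gamma^2)^{-M/2}\operatorname{vol}(2\Omega),$$
and hence $\kappa\|f_l\|_\gamma^2\le C/n$.

For the squared loss on $\mathcal D(p,L)$, take $f_0=\sum_{l=1}^r(-1)^{l+1}\binom rl f_l$. Then $|f_0|\le2^r$, and the bound on finite differences gives $|f_0-\eta|\le C(\gamma^p+1/n)$ on $\Omega$. Also $Pg_{\hat f}^2\le16\mathcal E^*$. With $\lambda=1/32$, inequality (11) yields
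$$E\mathcal E^*\le C\Big(\gamma^{2p}+\frac{\log^3n}{\gamma n}\Big).\tag{12}$$
Here $\mathcal E^*=P([\hat f]-\eta)^2$, so $\Delta(\hat f)\le\sqrt{\mathcal E^*}$.

For the hinge loss on $\mathcal D'(p,\alpha,L)$, take $f_0=f_1$. Whenever $|f|\le1$,
$$R(f)-R(f^*)=P\big(|\eta|\,|f-f^*|\big)\ge\Delta(f).$$
The sign of $\eta$ can differ at $x$ and $x+\gamma\zeta$ only if $|\eta(x)|\le L|\gamma\zeta|^p$. The margin condition therefore gives $R(f_0)-R(f^*)\le C(\gamma^{p(1+\alpha)}+1/n)$. It also gives $Pg_{\hat f}^2\le4Lt^\alpha+2\mathcal E^*/t$ for every $t>0$. With $t=\gamma^p$ and $\lambda=t/4$, inequality (11) yields
$$E\Delta(\hat f)\le E\mathcal E^*\le C\Big(\gamma^{p(1+\alpha)}+\frac{\log^3n}{\gamma^{1+p}n}\Big).\tag{13}$$

### 5.2 Ordinary Training

Call a rule *linear and isotropic* if it decides by the sign of $D=\sum_iw_iY^{(i)}$, where the weights depend only on the test point and the training score vectors $X^{(i)}$, and do not change when all these points are rotated together. Examples are the ordinary Gaussian least squares SVM and the $M$-dimensional Parzen rule with one radial kernel, provided their parameters are chosen without using the labels.

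Let $X$ be standard normal. Put $K=n^{1/(2p+M)}$ and $a=c_1K^{-p}$, with $c_1$ small. Consider
$$\eta(x)=a\cos(\omega\cdot x+\phi),$$
where $\omega\sim N(0,K^2I)$ and $\phi$ is independent and uniform on $[0,2\pi]$.

By isotropy, the expected added error is the same as for $\eta(x)=a\cos(|\omega|x_1+\phi)$. The latter problem has independent matchers. For small $c_1$ it belongs to $\mathcal D(p,L)$ whenever $|\omega|\le10\sqrt MK$, an event of probability at least $0.99$.

Let $\Gamma_{il}=\exp(-K^2|X^{(i)}-X^{(l)}|^2/2)$. Given $X^{(i)}$, the off-diagonal entries of row $i$ are independent, and their sum has mean at most $nK^{-M}=K^{2p}$. By Chernoff's bound, with probability at least $1/2$ all row sums are at most $3K^{2p}$. Fix such training scores and a test point $x$, and let $W=\sum_iw_i^2$.

Suppose $W>0$, and let $\bar D=\sum_iw_i\eta(X^{(i)})$ be the mean of $D$ over the labels. The variable $D-\bar D$ is centered, with variance at least $3W/4$ and fourth moment at most $CW^2$. Its positive and negative parts thus have mean at least $c\sqrt W$. By the Paley–Zygmund inequality, each exceeds $c_0\sqrt W$ with probability at least $c_0$, where $c_0$ is an absolute constant. On the other hand,
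$$E_{\omega,\phi}\bar D^2=\frac{a^2}2\,w^\top\Gamma w\le2c_1^2W .$$

For small $c_1$, we therefore have $|\bar D|\le c_0\sqrt W$ with probability at least $5/6$ over $(\omega,\phi)$. On this event the decision is wrong with probability at least $c_0$. Moreover, $|\eta(x)|\ge a/2$ with probability $2/3$. These two events and the bound on $|\omega|$ hold together with probability at least $0.49$.

If $W=0$, the decision is constant. It is then wrong, with $|\eta(x)|\ge a/2$, for a third of all phases. In both cases the added error, averaged over admissible $(\omega,\phi)$, is at least $ca$.

Balancing the terms in (12) and (13), we obtain the last theorem.

**Theorem 3.** *Fix $M\ge2$ and the parameters of the classes $\mathcal D$ and $\mathcal D'$. The following hold for all large $n$.*

*(a) On $\mathcal D(p,L)$, the recombined least squares SVM with $\gamma=(\log^3n/n)^{1/(2p+1)}$ satisfies*
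$$E\Delta(\hat f)\le C(\log^3n/n)^{p/(2p+1)} .$$

*(b) Every linear isotropic rule has expected added error at least $c\,n^{-p/(2p+M)}$ on some problem in $\mathcal D(p,L)$. This includes the ordinary Gaussian least squares SVM with any label-independent choice of $\gamma$ and $\kappa$.*

*(c) On $\mathcal D'(p,\alpha,L)$, the recombined hinge loss SVM with $\gamma=(\log^3n/n)^{1/(p(2+\alpha)+1)}$ satisfies*
$$E\Delta(\hat f)\le C(\log^3n/n)^{\frac{p(1+\alpha)}{p(2+\alpha)+1}} .$$

For $M=2$, the rates in (a) and (b) are, up to logarithms, the square roots of the two density rates compared in [1]. The gap widens with each further matcher. The exponents in (a) and (c) coincide with the known one-dimensional minimax exponents for classification [22, 23]. The corresponding upper bound for the ordinary hinge loss SVM has $M$ in place of the final $1$ in the denominator [15].

## 6 Conclusion

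Knowledge of independence can be passed to a generic classifier through its training set alone. For every bounded convex model with a loss as in Theorem 1, recombination reduces the worst-case polynomial learning rate to that of a single matcher. For the networks and support vector machines considered here, this gives the one-dimensional rates anticipated in [1].

Several questions remain. We do not know whether the factor $M^2$ in Theorem 1 can always be lowered to $M$, as it can for networks. The lower bound for ordinary training does not cover the hinge loss or cross-validated parameters. Finally, our guarantees assume exact independence and do not describe matchers that are only approximately independent.
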